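# LIMITS ON THE ESTIMATION OF CONTINUOUS-TIME SIGNALS FROM HARDLIMITED SAMPLES WITH COLORED GAUSSIAN DITHER

Claude

*Autonomous unpublished manuscript*

**Abstract**

A signal $f$ can be estimated from the signs of its samples $f(k/W)$ if white Gaussian noise is first added to them. We ask whether a colored stationary Gaussian dither, with a spectrum independent of $W$, can improve the rate of convergence. It is shown that the law of the signs is a Lipschitz function of the samples, from $\ell^2$ to the Hellinger distance, if and only if the spectral measure of the dither is not singular. For every nonsingular spectrum, even one that vanishes on the signal band, it follows that the worst-case mean-square error of any receiver is at least of order $W^{-2\alpha/(2\alpha+1)}$ for Lip $\alpha$ signals, $0<\alpha\le1$, and $W^{-1}$ for bandlimited signals. The first order is attained when the dither has a bounded spectral density. A singular spectrum is constructed which, for Lip 1 signals and along a sequence of sampling rates, lowers the absolute error from order $W^{-1/3}$ to $W^{-2/5}\log W$, with limiting probability at least $0.9$.

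## I. INTRODUCTION

Let $f(t)$, $-\infty<t<\infty$, be a bounded real signal, and suppose that a receiver is given only the binary sequence

$$Z_k=\operatorname{sgn}[f(k/W)+\xi_k],\qquad k=\ldots,-1,0,1,\ldots \tag{1}$$

where the dither $\{\xi_k\}$ is independent of the signal. Masry and Cambanis [1] showed that $f$ can be estimated by smoothing $\{Z_k\}$ and applying a memoryless nonlinearity. One of their results is

**Proposition 1 [1].** *Let the $\xi_k$ be independent $N(0,\sigma^2)$ variates, and let $f\in\mathrm{Lip}\,\alpha$, $0<\alpha\le1$, have a known bound. The estimate based on Szász's kernel has mean-square error $O(W^{-\min(1/2,\alpha)})$, uniformly on compact subsets of $(0,\infty)$.*

The rate was later improved to $W^{-2/3}$ for smooth signals by Masry [2], and to $W^{-1}$ for bandlimited signals, with a large enough noise variance, by Kumar and Prabhakaran [3]. With white dither, the orders $W^{-2\alpha/(2\alpha+1)}$ on Lip $\alpha$ and $W^{-1}$ on bandlimited signals cannot be improved, even if the receiver is given the unquantized samples; see Stone [4] and [5, Ch. 2].

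The dither is added on purpose, however, and need not be white. The obvious choice is a high-pass noise whose spectrum vanishes near the origin. A low-pass filter would remove such a noise exactly from unquantized samples of a bandlimited signal, once $W$ is large. The argument just mentioned then gives no lower bound at all.

Hardlimiting is known to spread the spectrum of the noise [6], and estimation from signs under dependent noise has been studied by Dabeer and Masry [7], Stein [8], and Schlüter, Dörpinghaus and Fettweis [9]. These results leave the question open, since (i) the spectrum of $\{Z_k\}$ constrains only receivers that begin with a linear filter, and (ii) the likelihood of (1) is an orthant probability with no closed form, and the bounds on its Fisher information in [8] and [9] are lower bounds. An impossibility result requires an upper bound.

Such a bound is obtained in this paper, for an arbitrary positive definite covariance matrix. We use it to show that a fixed dither spectrum can improve on the white-noise rates only if it is singular, and we construct a singular spectrum that does so. The results are stated in Section II and proved in Section III.

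## II. LOWER BOUNDS FOR COLORED DITHER

Consider first a Gaussian vector $Y\sim N(m,\Sigma)$ in $\mathbb R^n$. For $z\in\{-1,1\}^n$, let $p_z(m)$ be the probability that $\operatorname{sgn}Y_k=z_k$ for all $k$. The Fisher information matrix of the signs is

$$J(m)=\sum_z \frac{\nabla p_z(m)\,\nabla p_z(m)^T}{p_z(m)} .$$

Inequalities between symmetric matrices refer to quadratic forms. The unquantized vector has information $\Sigma^{-1}$. For its signs we have

**Theorem 1.** *Let $\Sigma$ be positive definite and put $D=\operatorname{diag}(Y_1,\ldots,Y_n)$. Then*

$$J(m)\le E\big[\Sigma+\tfrac14D^2\big]^{-1}. \tag{2}$$

Thus the limiter costs at least as much as an additional noise of variance $Y_k^2/4$ in the $k$th coordinate.

From now on, $\{\xi_k\}$ is a real zero-mean stationary Gaussian sequence with variance $\sigma^2>0$. Its spectral measure $G$ on $[-\pi,\pi]$ does not depend on $W$. We write

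$$dG(\lambda)=S(\lambda)\frac{d\lambda}{2\pi}+dG_s(\lambda),$$

where $G_s$ is the singular part. The dither is called *singular* if $S=0$ almost everywhere, and *nonsingular* otherwise. A nonsingular dither may have spectral gaps and lines, and $S$ need have no regularity.

For a real sequence $m=\{m_k\}$, let $P_m$ be the law of $\{\operatorname{sgn}[m_k+\xi_k]\}_{k=-\infty}^{\infty}$. The Hellinger distance is defined by $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

**Theorem 2.** *There is a finite constant $K$, depending only on $G$, such that*

$$H^2(P_m,P_{m'})\le K\sum_k(m_k-m_k')^2\quad\text{for all } m,m' \tag{3}$$

*if and only if the dither is nonsingular.*

We apply this to the following classes of signals.

**Definition.** Fix positive numbers $c_0,L,\Omega$. For $0<\alpha\le1$, let $\mathcal L(\alpha)$ be the class of real $f$ with $|f|\le c_0$ and $|f(t)-f(s)|\le L|t-s|^\alpha$. Let $\mathcal B$ be the class of real $f$ with $|f|\le c_0$ and $f(t)=\int_{-\Omega}^{\Omega}e^{it\lambda}F(\lambda)\,d\lambda$ for some $F\in L_1$.

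An *estimate* $\hat f(t)$ is any measurable function of the whole sequence (1). It may depend on $W$, $G$ and the class.

**Corollary.** *Let the dither be nonsingular. There are positive constants $c,c'$, depending only on $G$ and the class, such that the following hold for all $W\ge1$ and all $t$.*

*a. Every estimate satisfies*

$$\sup_{f\in\mathcal L(\alpha)}P\big\{|\hat f(t)-f(t)|\ge cW^{-\alpha/(2\alpha+1)}\big\}\ge\tfrac13 .$$

*In particular, its worst-case mean-square error is at least $\frac13c^2W^{-2\alpha/(2\alpha+1)}$.*

*b. Every estimate satisfies $\sup_{f\in\mathcal B}E[\hat f(t)-f(t)]^2\ge c/W$.*

*c. If $G_s=0$ and $S$ is bounded, a moving average followed by a memoryless nonlinearity achieves*

$$\sup_{f\in\mathcal L(\alpha)}E[\hat f(t)-f(t)]^2\le c'W^{-2\alpha/(2\alpha+1)}.$$

For bounded spectral densities, then, the type of receiver introduced in [1] attains the best possible order, and the shape of the spectrum affects only the constant.

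Part a can fail for singular dither. We have

**Theorem 3.** *There exist a dither with purely atomic spectral measure, sampling rates $W_j\uparrow\infty$, and estimates $\hat f_j$ based on (1) with $W=W_j$, such that*

$$\limsup_{j\to\infty}\ \sup_{f\in\mathcal L(1)}\ \sup_{0\le t\le1}P\big\{|\hat f_j(t)-f(t)|>W_j^{-2/5}\log W_j\big\}\le\tfrac1{10}.$$

This dither is a tone plus weak noise. Tones go back to the theorem of Duffin and Schaeffer recalled in [1], and known deterministic dithers are used in [10] and [11]. One objection raised in [1] is that the receiver must have a synchronous copy of the tone. In Theorem 3 it is told neither the amplitude nor the phase. The tone supplies the shape of the signal, and the weak noise supplies its scale.

We note that (3) is uniform in $m$. Hence parts a and b of the Corollary remain true if any further dither, independent of $\{\xi_k\}$ and of the signal, is added and disclosed to the receiver. The proof also allows $G$ to vary with $W$, provided that $S$ stays above a fixed even nonnegative function which is not zero almost everywhere.

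Finally, Theorem 3 is a statement in probability along a sequence of rates. We do not determine the best exponent attainable with singular spectra, or with spectra that vary freely with $W$.

## III. PROOFS

### A. Proof of Theorem 1

For a smooth vector field $v$ on $\mathbb R^n$, with Jacobian matrix $v'$, put

$$\delta(v)(y)=v(y)^T\Sigma^{-1}(y-m)-\operatorname{div}v(y).$$

All functions below, and their derivatives, grow at most polynomially. Integration by parts gives $E[F\,\delta(v)]=E[v^T\nabla F]$, where everything is evaluated at $Y$. Direct differentiation gives

$$v^T\nabla\delta(v)=v^T\Sigma^{-1}v+\operatorname{tr}(v'^2)+\delta(v'v).$$

Taking $F=\delta(v)$, and noting that $\delta$ of any field has mean zero, we get

$$E\,\delta(v)^2=E\big[v^T\Sigma^{-1}v+\operatorname{tr}(v'^2)\big]. \tag{4}$$

This is the standard isometry for the Gaussian divergence [12, Sec. 1.3].

Fix $\psi\in\mathbb R^n$ and let $O_z$ be the orthant with signs $z$. Then $\psi^T\nabla p_z=E[1_{O_z}\delta(\psi)]$. Suppose that $v_k(y)=\psi_k$ whenever $y_k=0$. The field $\psi-v$ is then tangent to every face of $O_z$, so $E[1_{O_z}\delta(\psi-v)]=0$ by the divergence theorem. Hence $\psi^T\nabla p_z=E[1_{O_z}\delta(v)]$, and the Cauchy–Schwarz inequality gives

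$$\psi^TJ(m)\psi\le E\,\delta(v)^2. \tag{5}$$

We choose

$$B=\tfrac12\operatorname{diag}(y_k),\qquad M=\Sigma+B^2,\qquad w=M^{-1}\psi,\qquad v=\Sigma w .$$

Since $\psi-v=B^2w$, this field is admissible. Also $\partial M/\partial y_j=B_{jj}e_je_j^T$, so that

$$v'=-\Sigma M^{-1}B\operatorname{diag}(w)=-BQ\operatorname{diag}(w),\qquad Q=I-BM^{-1}B .$$

We have $0\le Q\le I$ because $B^2\le M$. With $\Gamma=B\operatorname{diag}(w)$,

$$\operatorname{tr}(v'^2)=\operatorname{tr}(Q\Gamma Q\Gamma)\le\operatorname{tr}\Gamma^2=w^TB^2w .$$

As $v^T\Sigma^{-1}v=w^T\Sigma w$, the right side of (4) is at most $E[w^TMw]=E[\psi^TM^{-1}\psi]$. Together with (5), this proves (2). ∎

### B. Proof of Theorem 2

**Sufficiency.** The dither is the sum of two independent sequences, the first of which has spectral density $\min(S,1)$. Conditioning on the second shifts $m$ and $m'$ by the same amount, and $H^2$ is jointly convex. We may therefore assume that $G_s=0$ and $0\le S\le1$, with $S$ not zero almost everywhere.

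The covariances $r_k=E\xi_0\xi_k$ then satisfy $\sum r_k^2<\infty$ and $0<r_0\le1$. Every finite covariance matrix is at most $I$. It is also positive definite, since a nonzero trigonometric polynomial has only finitely many zeros in a period.

We shall need a constant $\gamma>0$ such that

$$\det\Sigma_A\ge\gamma\quad\text{for every set } A \text{ of three integers}, \tag{6}$$

where $\Sigma_A$ is the covariance matrix of $\{\xi_k\}_{k\in A}$. Put $\rho_k=r_k/r_0$. Then $\rho_k\to0$, so $\bar\rho=\sup_{k\ne0}|\rho_k|<1$. If the two gaps in $A$ are $a$ and $b$, then

$$r_0^{-3}\det\Sigma_A=1-\rho_a^2-\rho_b^2-\rho_{a+b}^2+2\rho_a\rho_b\rho_{a+b}.$$

When $\max(a,b)$ is large, two of the three correlations are small and this exceeds $(1-\bar\rho^2)/2$. Only finitely many pairs $(a,b)$ remain, and each gives a positive value. This proves (6).

Now take a block of $n\ge4$ consecutive indices, with covariance matrix $\Sigma$ and $Y=m+\xi$. Put

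$$R=(\Sigma+D^2)^{-1},\qquad \Lambda=\|ER\|,\qquad \Delta=\max_jER_{jj}.$$

These quantities are finite because $R\le\Sigma^{-1}$. We bound each of $\Lambda$ and $\Delta$ in terms of the other.

*Step 1. We have*

$$\Lambda\le(2+8\Delta)/r_0. \tag{7}$$

Let $\|\psi\|=1$, $w=R\psi$ and $q=E\psi^TR\psi$. Since $RD^2R\le R$,

$$E\sum_jY_j^2w_j^2\le q,\qquad \sum_kY_k^2R_{kj}^2\le R_{jj}. \tag{8}$$

Apply Gaussian integration by parts, $E[\xi_kF]=\sum_j\Sigma_{kj}E[\partial F/\partial y_j]$, to $F=Y_kw_k$. As $\partial w_k/\partial y_j=-2R_{kj}Y_jw_j$, we find

$$r_0Ew_k=E[\xi_kY_kw_k]+2\sum_j\Sigma_{kj}E[Y_kR_{kj}Y_jw_j].$$

Multiplying by $\psi_k$ and summing,

$$r_0q=E\sum_k\psi_k\xi_kY_kw_k+2E\sum_jY_jw_j\sum_k\psi_k\Sigma_{kj}Y_kR_{kj}. \tag{9}$$

By (8), the first term on the right is at most $\sqrt{r_0q}$. In the second term, again by (8),

$$\Big(\sum_k\psi_k\Sigma_{kj}Y_kR_{kj}\Big)^2\le R_{jj}\sum_k\psi_k^2\Sigma_{kj}^2 .$$

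Moreover $\sum_j\Sigma_{kj}^2\le r_0$, because $\Sigma^2\le\Sigma$. The second term is therefore at most $2\sqrt{r_0q\Delta}$. Thus $r_0q\le(1+2\sqrt\Delta)^2$, which gives (7).

*Step 2. For each integer $\ell\ge3$ there are constants $K_\ell$ and $\epsilon_\ell$, independent of $n$ and $m$, with $\epsilon_\ell\to0$ as $\ell\to\infty$ and*

$$\Delta\le K_\ell+\epsilon_\ell\Lambda. \tag{10}$$

Fix $j$, and let $N$ be the set of indices of the block within distance $\ell$ of $j$. Among the numbers $|Y_k|$, $k\in N\setminus\{j\}$, let the two smallest occur at $i_1$ and $i_2$, and let $\eta$ be the third smallest. By (6), the joint density of any three coordinates of $Y$ is at most $(2\pi)^{-3/2}\gamma^{-1/2}$. Hence

$$P\{\eta\le x\}\le\binom{2\ell}{3}\frac{(2x)^3}{(2\pi)^{3/2}\gamma^{1/2}},$$

and $E\eta^{-2}$ is bounded in terms of $\ell$ and $\gamma$ alone.

Put $A=\{j,i_1,i_2\}$, let $b=\Sigma_A^{-1}e_j$, and let $u=\sum_{i\in A}b_i\Sigma e_i$. Then $u_j=1$ and $u_{i_1}=u_{i_2}=0$. Consequently

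$$e_j=u-u1_{N\setminus A}-\sum_{i\in A}b_is_i, \tag{11}$$

where $s_i$ is the vector $\Sigma e_i$ with its coordinates in $N$ set to zero. For each fixed $i$, the vector $s_i$ is nonrandom.

The cofactor formula gives

$$b_j=\frac{r_0^2-r_{i_1-i_2}^2}{\det\Sigma_A},\qquad b_{i_1}=\frac{r_{i_2-j}\,r_{i_1-i_2}-r_0\,r_{i_1-j}}{\det\Sigma_A},$$

and symmetrically for $b_{i_2}$. Therefore $b_i^2\le\beta_{i-j}$ for all $i\in A$, where

$$\beta_p=2\gamma^{-2}\Big(r_p^2+\sum_kr_k^2r_{p-k}^2\Big),\qquad \sum_p\beta_p<\infty .$$

We estimate the five terms of (11) in the norm $\|x\|_R=(x^TRx)^{1/2}$. Since $R\le\Sigma^{-1}$,

$$\|u\|_R^2\le u^T\Sigma^{-1}u=b_j\le1/\gamma .$$

Since $R\le D^{-2}$ almost surely, and $I\le\Sigma^{-1}$,

$$\|u1_{N\setminus A}\|_R^2\le\eta^{-2}\|u\|^2\le\eta^{-2}/\gamma .$$

It follows that

$$R_{jj}\le5\gamma^{-1}(1+\eta^{-2})+5\sum_{i\in N}\beta_{i-j}\,s_i^TRs_i .$$

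The last sum no longer involves the random set $A$, and $E\,s_i^TRs_i\le\Lambda\|s_i\|^2$. We obtain (10) with

$$\epsilon_\ell=5\sum_p\beta_p\sum_{|k|>\ell}r_{k-p}^2 ,$$

which tends to zero by dominated convergence.

*Step 3.* Choose $\ell$ so that $16\epsilon_\ell\le r_0$. Then (7) and (10) give

$$\Lambda\le K:=(4+16K_\ell)/r_0$$

for all $n$ and $m$. By Theorem 1, $J(m)\le4ER\le4KI$.

Along the segment from $m$ to $m'$, the vector $\{\sqrt{p_z}\}_z$ has speed $\frac12(\psi^TJ\psi)^{1/2}\le\sqrt K\|\psi\|$, where $\psi=m'-m$. This proves (3) for finite blocks. As the blocks increase to the set of all integers, their Hellinger distances converge to $H(P_m,P_{m'})$, and (3) follows.

**Necessity.** Let the dither be singular. We first choose $m_k$, $k\ne0$, so that the signs at these indices nearly determine $\xi_0$.

Fix $\epsilon>0$. Let $[x]$ denote $x$ clipped to $[-A,A]$, with $A$ so large that $E(\xi_0-[\xi_0])^2\le\epsilon^2$. There is a real even trigonometric polynomial $a(\lambda)=\sum a_ke^{ik\lambda}$ with

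$$a_0=0,\qquad |a|\le1,\qquad \int|1-a|^2dG\le\epsilon^2,\qquad \sum a_k^2\le\epsilon^2/A^2 .$$

To obtain it, take a symmetric compact Lebesgue-null set carrying nearly all the mass of $G$. Take an even continuous periodic function with values in $[0,1]$, equal to $1$ on this set and with small integral. Replace it by a uniformly close Fejér mean, and delete the constant term.

Let the $m_k$, $k\ne0$, be independent and uniform on $[-A,A]$, and put

$$X=A\sum_{k\neq 0}a_k\operatorname{sgn}[m_k+\xi_k].$$

Given the dither, the terms are independent with means $a_k[\xi_k]$. Each of the three differences

$$X-\sum a_k[\xi_k],\qquad \sum a_k([\xi_k]-\xi_k),\qquad \sum a_k\xi_k-\xi_0$$

has $L_2$ norm at most $\epsilon$; for the second we use stationarity and $|a|\le1$. Hence some fixed values of the $m_k$ give $E(X-\xi_0)^2\le9\epsilon^2$.

Given a small $\theta>0$, choose $\epsilon$ so that $P\{|X-\xi_0|>\theta/4\}\le\theta^2$. Set $m_0=0$ and $m'=m+\theta e_0$. Let $\mathcal E$ be the event that the sign at index $0$ is positive and $X<-\theta/4$. Then

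$$P_m(\mathcal E)\le\theta^2,\qquad P_{m'}(\mathcal E)\ge P\{-\theta<\xi_0<-\theta/2\}-\theta^2 .$$

Thus $H(P_m,P_{m'})\ge\sqrt{P_{m'}(\mathcal E)}-\sqrt{P_m(\mathcal E)}$ is at least a constant multiple of $\sqrt\theta$. This contradicts (3) as $\theta\to0$. ∎

### C. Proof of the Corollary

Parts a and b use the two-point method [5, Ch. 2]. Put $h=W^{-1/(2\alpha+1)}$ and compare the signals $0$ and

$$f_1(s)=a\,(h^\alpha-|s-t|^\alpha)_+,\qquad 0<a\le\min(L,c_0).$$

Both belong to $\mathcal L(\alpha)$, and

$$\sum_kf_1(k/W)^2\le a^2h^{2\alpha}(2Wh+1)\le3a^2 .$$

Total variation distance is at most $H$. For small $a$, (3) therefore shows that the two laws are within $1/3$ in total variation. Any estimate then errs by at least $ah^\alpha/2$, with probability at least $1/3$, under one of the two signals. This proves a.

For b, use instead

$$f_1(s)=aW^{-1/2}\left[\frac{\sin(\Omega(s-t)/2)}{\Omega(s-t)/2}\right]^2 .$$

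This signal belongs to $\mathcal B$ for small $a$, and $\sum_kf_1(k/W)^2=O(a^2)$ uniformly in $W\ge1$ and $t$.

For c, let $\Phi$ be the standard normal distribution function and $\mu(x)=2\Phi(x/\sigma)-1$, so that $EZ_k=\mu(f(k/W))$. Let $\bar Z$ be the average of $N=\lceil Wh\rceil$ consecutive signs, starting at index $\lceil Wt\rceil$. Then $E\bar Z=\mu(f(t))+O(h^\alpha)$.

Expand $Z_k$ in orthonormal Hermite polynomials of $\xi_k/\sigma$, with coefficients $z_{k,p}$. Writing $\rho_k$ for the correlations of the dither,

$$\operatorname{Cov}(Z_j,Z_k)=\sum_{p\ge1}z_{j,p}z_{k,p}\,\rho_{j-k}^{\,p}.$$

The sequence $\{\rho_k^p\}_k$ has as its spectral density the $p$-fold convolution of $S/\sigma^2$, which is at most $\|S\|_\infty/\sigma^2$. Since $\sum_pz_{k,p}^2=1$,

$$\operatorname{Var}\bar Z\le\frac{\|S\|_\infty}{\sigma^2N}=O(h^{2\alpha}).$$

Clip $\bar Z$ to $[-\mu(c_0),\mu(c_0)]$ and apply $\mu^{-1}$, which is Lipschitz on that interval. ∎

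### D. Proof of Theorem 3

We first treat a single sampling rate. Here $\langle x\rangle$ denotes the distance from $x$ to the nearest integer.

**Lemma.** *Suppose that $\langle p\omega/2\pi\rangle\ge\kappa/p$ for all integers $p\ge1$, where $\kappa>0$. Let $0<C_0\le C\le C_1$, and let $g$ have Lipschitz constant $L$ and satisfy $|g|\le C/2$. Put $\epsilon=n^{-1/5}$ and*

$$Z_k=\operatorname{sgn}\big[g(k/n)+C\cos(\omega k+\phi)+\epsilon w_k\big],\qquad 0\le k\le2n,$$

*where $\phi$ is uniform on $[0,2\pi]$, the $w_k$ are standard normal, and all are independent. There is an estimate $\hat g$, which uses neither $C$ nor $\phi$, such that*

$$E|\hat g(t)-g(t)|=O(n^{-2/5}),\qquad 0\le t\le1 .$$

*The implied constant depends only on $\kappa,L,C_0,C_1$.*

*Proof.* Put $u=g/C$ and $V=\Phi(1-\Phi)$, and write

$$y_k=g(k/n)+C\cos(\omega k+\phi),\qquad P_k=\Phi(y_k/\epsilon),\qquad V_k=V(y_k/\epsilon).$$

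Let $|v|\le C/2$ and $\Psi(s)=O(e^{-|s|})$. Expanding the density $1/(\pi\sqrt{C^2-y^2})$ of $C\cos\phi$ about $y=-v$ gives

$$E\,\Psi\Big(\frac{v+C\cos\phi}{\epsilon}\Big)=\frac{\epsilon}{\pi\sqrt{C^2-v^2}}\int\Psi+O(\epsilon^2), \tag{12}$$

and the remainder is $O(\epsilon^3)$ if $\Psi$ is even. The region $|y+v|>C/4$ contributes an exponentially small amount. Apply (12) to the odd function $2\Phi-1-\operatorname{sgn}$, and to the even function $V$, whose integral is $\pi^{-1/2}$. This yields

$$EZ_k=\frac2\pi\arcsin u(k/n)+O(\epsilon^2),\qquad EV_k=\frac{\epsilon}{\pi^{3/2}C\sqrt{1-u(k/n)^2}}+O(\epsilon^3). \tag{13}$$

Next, let $F$ be $\Phi$ or $V$. For a sum over $M$ consecutive indices we claim that

$$\Big[\operatorname{Var}\sum_kF(y_k/\epsilon)\Big]^{1/2}=O\big(\epsilon^{-1/2}+Mn^{-1}\epsilon^{-3/2}\big). \tag{14}$$

Let $F_{k,p}$ be the Fourier coefficients of $F_k(x)=F((g(k/n)+C\cos x)/\epsilon)$. The variance equals $\sum_{p\ne0}|\sum_kF_{k,p}e^{ip\omega k}|^2$. Partial sums of $e^{ip\omega k}$ are at most $|p|/2\kappa$ in modulus. Summation by parts, followed by Minkowski's inequality and Parseval's identity, bounds the left side of (14) by a constant times

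$$\max_k\|F_k'\|_2+\sum_k\|F_{k+1}'-F_k'\|_2 .$$

By (12), applied to $F'^2$ and $F''^2$, these norms are $O(\epsilon^{-1/2})$ and $O(n^{-1}\epsilon^{-3/2})$ respectively. This proves (14).

*The shape.* Let $\bar Z(t)$ be the average of $N=\lceil n^{3/5}\rceil$ consecutive signs starting at $\lceil nt\rceil$. By (13), its mean is $\frac2\pi\arcsin u(t)+O(n^{-2/5})$. Its conditional variance given $\phi$ has expectation $4N^{-2}\sum EV_k=O(n^{-4/5})$. By (14), its conditional mean has variance $O(n^{-1})$. Let $\hat u(t)$ be $\sin(\pi\bar Z(t)/2)$ clipped to $[-\frac12,\frac12]$. Then

$$E|\hat u(t)-u(t)|=O(n^{-2/5}). \tag{15}$$

*The scale.* By Dirichlet's theorem there is an integer $1\le q\le\sqrt n$ with $\langle q\omega/2\pi\rangle\le n^{-1/2}$. Then $|y_{k+q}-y_k|=O(n^{-1/2})$. Put

$$T=\frac1n\sum_{k=1}^n1\{Z_k\ne Z_{k+q}\},\qquad U=\int_0^1\frac{ds}{\sqrt{1-u(s)^2}} .$$

Given $\phi$, the $k$th indicator has mean

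$$V_k+V_{k+q}+(P_k-P_{k+q})^2 .$$

The mean value theorem and (12) give $E(P_k-P_{k+q})^2=O(n^{-1}\epsilon^{-1})=O(n^{-4/5})$. By (13) and (14), the average of $V_k+V_{k+q}$ has mean $2\epsilon U/(\pi^{3/2}C)+O(n^{-3/5})$ and standard deviation $O(n^{-7/10})$.

Given $\phi$, each indicator is independent of all but at most two others. Hence $E\operatorname{Var}(T\mid\phi)\le3ET/n=O(n^{-6/5})$. Combining these bounds,

$$E\Big|\frac T\epsilon-\frac{2U}{\pi^{3/2}C}\Big|=O(n^{-2/5}).$$

Define $\hat U$ from $\hat u$ as $U$ is defined from $u$. Both are at least $1$, and $E|\hat U-U|=O(n^{-2/5})$ by (15). Let $1/\hat C$ be $\pi^{3/2}T/(2\epsilon\hat U)$ clipped to $[1/C_1,1/C_0]$. Then $E|\hat C-C|=O(n^{-2/5})$, and $\hat g=\hat C\hat u$ has the stated accuracy. ∎

We now construct the dither. Put $\omega=2\pi\sqrt2$ and $C_0=2(c_0+1)$. Let $A_1,A_2$ be independent centered Gaussian variates with equal variances, and write

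$$A_1\cos\omega k+A_2\sin\omega k=C\cos(\omega k+\phi).$$

The phase $\phi$ is uniform and independent of $C$. Choose the common variance, and then $C_1$, so that $P\{C_0\le C\le C_1\}\ge0.95$.

Let $p_0=1$. For integers $n_j$ to be chosen inductively, set

$$\epsilon_j=n_j^{-1/5},\qquad W_j=2p_{j-1}n_j,\qquad p_j=(4n_j+3)p_{j-1}.$$

We require that $\epsilon_1\le1/10$ and $\epsilon_{j+1}\le\frac12\min(\epsilon_j,n_j^{-2})$.

Let $w^{(j)}_k$, $0\le k<p_j$, be independent standard normal variates, and extend them by $w^{(j)}_{k+p_j}=-w^{(j)}_k$. Each sequence $w^{(j)}$ is stationary and periodic. Taking these sequences independent of each other and of the tone, put

$$\xi_k=C\cos(\omega k+\phi)+\sum_{j\ge1}\epsilon_jw_k^{(j)} .$$

This is a stationary Gaussian sequence with purely atomic spectral measure.

At rate $W_j$, the receiver uses the two families of indices

$$k=(2i+e)p_{j-1},\qquad 0\le i\le2n_j,\qquad e=0,1 .$$

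All of them lie in $[0,p_j)$. The noise terms beyond the $j$th have total $L_1$ norm at most $n_j^{-2}$ at each index, and the tone has a bounded density. Deleting these terms therefore changes some sign in use with probability $O(1/n_j)$. We delete them.

Let $\zeta_k$ be the sum of the noise terms before the $j$th. Since $p_{j-1}$ is an odd multiple of every earlier $p_i$, we have $\zeta_{k+p_{j-1}}=-\zeta_k$. Thus $\zeta_k=(-1)^e\zeta_0$ on family $e$. By Chebyshev's inequality, $P\{|\zeta_0|>1\}\le0.05$.

Condition on $C$ and $\zeta_0$, with $C_0\le C\le C_1$ and $|\zeta_0|\le1$. This event has probability at least $0.9$. Family $e$ then satisfies the hypotheses of the Lemma with $n=n_j$, frequency $2p_{j-1}\omega$, and signal

$$g_e(s)=f\Big(s+\frac e{2n_j}\Big)+(-1)^e\zeta_0 .$$

Indeed $2p_{j-1}\sqrt2$ is a quadratic irrational, so $\kappa$ can be chosen to depend only on $p_{j-1}$.

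Put $\hat f_j=(\hat g_0+\hat g_1)/2$. The offsets $\pm\zeta_0$ cancel, and the conditional mean absolute error is at most $K_jn_j^{-2/5}$, where $K_j$ is fixed before $n_j$ is chosen. By Markov's inequality, the conditional probability of an error exceeding $W_j^{-2/5}\log W_j$ is at most $K_j(2p_{j-1})^{2/5}/\log W_j$. Choose $n_j$ so large that this is at most $1/j$. The total probability of such an error is then at most $0.1+1/j+O(1/n_j)$, uniformly in $f$ and $t$. ∎
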